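\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\eps}{\varepsilon}

\title{A short analysis of accelerated first-order methods for convex optimization with locally Lipschitz continuous gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

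\begin{document}
\maketitle

\begin{abstract}
Lu and Mei showed that first-order methods for convex optimization can be accelerated when the gradient is only \emph{locally Lipschitz} continuous. Their accelerated proximal gradient (APG) methods reach an $\eps$-residual solution in $\cO(\eps^{-1/2}\log\eps^{-1})$ operations, and their proximal augmented Lagrangian method reaches an $\eps$-KKT solution of a conic constrained problem in $\cO(\eps^{-1}\log\eps^{-1})$ operations. Under strong convexity these bounds become $\cO(\log\eps^{-1})$ and $\cO(\eps^{-1/2}\log\eps^{-1})$. We give a short, self-contained proof of all these results, for the same algorithms, assumptions and parameter ranges. The main observation is that the Lipschitz constant on the ball determined by the initial potential already controls the line search, so rejected trial points never have to be bounded. The proof uses three elementary lemmas, and its constants are never larger than the original ones.
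\end{abstract}

\section{Introduction}

The first problem studied in this paper is
\begin{equation}\label{unc}
F^*=\min_x\ \{F(x):=f(x)+P(x)\}.
\end{equation}
Here $f,P:\rr^n\to(-\infty,\infty]$ are proper, closed and convex, and on $\cl(\dom(P))$ the function $f$ is differentiable with a \emph{locally Lipschitz} continuous gradient. The set $\dom(P)$ need not be bounded. A typical instance is the minimization of a convex quartic polynomial over an orthant.

For a globally Lipschitz gradient, accelerated proximal gradient (APG) methods reduce the objective gap at the rate $\cO(t^{-2})$ \cite{AT06,BT09,LLX15,Nes13,Tse08}. For a locally Lipschitz gradient, adaptive methods without acceleration are analyzed in \cite{LTSP23,MM20}. Lu and Mei \cite{LM23} obtained accelerated rates in this setting by adding a backtracking line search to the method of \cite{LLX15}. Later, Suh and Ma \cite{SM25} gave an accelerated method without line search for $P\equiv0$. Their treatment of local smoothness passes from a ball to one with three times its radius.

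The second problem is
\begin{equation}\label{conic}
\min_x\ \{F(x):\ -g(x)\in\cK\},
\end{equation}
with $F$ as above and $\cK\subseteq\rr^m$ a closed convex cone. The map $g$ is $\cK$-convex, meaning that $\langle\lambda,g(\cdot)\rangle$ is convex for each $\lambda$ in the dual cone $\cK^*$. It is differentiable on $\cl(\dom(P))$, with $\nabla g$ locally Lipschitz continuous there.

Lu and Zhou \cite{LZ23} analyzed a first-order version of Rockafellar's proximal augmented Lagrangian (AL) method \cite{Roc76b} for \eqref{conic}, assuming a compact domain and Lipschitz gradients. Both assumptions were removed in \cite{LM23}; see \cite{LM22} for an approach through monotone inclusions. For linear constraints there are several recent analyses \cite{BL26,SGW26,VS26}. In particular, \cite{SGW26} removes the logarithmic factor in the convex case when the domain is compact and the gradient is globally Lipschitz, and \cite{VS26} treats $(L_0,L_1)$-smooth objectives. These results do not cover \eqref{conic} in the generality above, and we know of no proof of the theorems of \cite{LM23} other than the original one.

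The difficulty with local Lipschitz continuity is a circularity. The potential function confines a trial point to a ball $\cS$ once the line search has accepted it. To show that it is accepted, however, one needs a Lipschitz constant on a set that already contains it. In \cite{LM23} this is resolved by placing all trial points in a second ball, whose radius depends on the Lipschitz constant on $\cS$. Two balls and two constants then have to be tracked through the termination test and every subproblem. The complete argument uses seventeen lemmas, together with results from \cite{LZ23,Roc76a}.

Our contribution is a proof of all five theorems of \cite{LM23} from three lemmas. It rests on two simplifications.
\begin{itemize}
\item \emph{One ball suffices.} Suppose that a $c$-strongly convex function is nonnegative on a ball of radius $R>0$ and is at most $cR^2/2$ at the center. Then its minimizer lies in that ball. Applied to the model minimized in an APG step, this fact breaks the circularity. The same model gives the convergence rate and the bound for the termination test (Lemma~\ref{lem:trial}).
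\item \emph{One saddle inequality controls both outer loops.} Inequality \eqref{saddle} bounds the outer iterates, the solutions of the subproblems, and the initial gap of each subproblem (Lemmas~\ref{lem:step} and~\ref{lem:uniform}). No theory of maximal monotone operators is needed, and the gap estimate uses no Lipschitz constant of $g$.
\end{itemize}

Several ingredients are not new. The algorithms, the ball $\cS$ and the potential function are those of \cite{LM23}. Lemma~\ref{lem:trial}(i) is the standard one-step estimate of \cite{AT06,Tse08}, and the passage from it to a rate is Nesterov's \cite{Nes04}. Pulling a point back along a segment to the boundary of a ball, as in Lemma~\ref{lem:trial}(ii), is a familiar device for convex M-estimators \cite{HP93}. Lemma~\ref{lem:step} is a direct form of the proximal point estimates in \cite{LZ23,Roc76a,Roc76b}. A related bound on initial gaps, for linear constraints, is \cite[Lemma 4]{VS26}.

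Subsection~\ref{sec:notation} fixes notation. Sections~\ref{sec:unc} and~\ref{sec:con} state the algorithms and theorems for \eqref{unc} and \eqref{conic}, numbered as in the April 2023 arXiv version of \cite{LM23}. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:end} has some closing comments.

\subsection{Notation and terminology}\label{sec:notation}

Norms are Euclidean or induced by the Euclidean norm. We write $a_+=\max\{a,0\}$, $\prox_P(z)=\arg\min_x\{P(x)+\|x-z\|^2/2\}$ and
\[
\cB(a,r)=\{x\in\dom(P):\|x-a\|\le r\}.
\]
The transposed Jacobian of $g$ is $\nabla g$. A locally Lipschitz map is Lipschitz on compact sets, so $\nabla f$ and $\nabla g$ are Lipschitz on every $\cB(a,r)$. The \emph{convexity parameter} $\mu\ge0$ of $f$ satisfies
\begin{equation}\label{mu}
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2\qquad\forall x,y\in\dom(P).
\end{equation}
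We say that a pair $(x,y)$ \emph{passes the $\gamma$-test} if
\begin{equation}\label{test}
f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2\gamma}\|x-y\|^2.
\end{equation}
If $\nabla f$ is $L$-Lipschitz on a convex set and $\gamma L\le1$, then every pair in that set passes, by integration along the segment.

Finally, $\Pi$ is the projection onto $\cK^*$, and $\cN_{\cK^*}(\lambda)$ is the normal cone of $\cK^*$ at $\lambda$. Recall that $\Pi$ is nonexpansive, that $p-\Pi(p)\in\cN_{\cK^*}(\Pi(p))$, and that
\begin{equation}\label{moreau}
\tfrac12\dist^2(p,-\cK)=\tfrac12\|\Pi(p)\|^2=\max_{\lambda\in\cK^*}\left\{\langle\lambda,p\rangle-\tfrac12\|\lambda\|^2\right\}.
\end{equation}
The maximum is attained at $\Pi(p)$, which is also the gradient of this function of $p$.

\section{Accelerated proximal gradient methods for unconstrained problems}\label{sec:unc}

In this section $\prox_{\gamma P}$ is assumed to be computable for all $\gamma>0$, and \eqref{unc} is assumed to have an optimal solution $x^*$, which we fix.

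\begin{defi}
A point $x$ with $\dist(0,\partial F(x))\le\eps$ is called an $\eps$-residual solution of \eqref{unc}.
\end{defi}

\subsection{The APG method without a termination criterion}\label{sec:apg}

\begin{algorithm}[H]
\caption{The APG method of \cite{LM23}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $\gamma_0>0$ and $\alpha_0\in(0,1]$ with $\mu\gamma_0\le\alpha_0^2$; $\delta\in(0,1)$; $x^1=z^1\in\dom(P)$.
\FOR{$t=1,2,\dots$}
\STATE For $\gamma=\gamma_0,\gamma_0\delta,\gamma_0\delta^2,\dots$, find $\alpha\in(0,1]$ with
\begin{equation}\label{alpha}
\alpha^2/\gamma=(1-\alpha)\alpha_{t-1}^2/\gamma_{t-1}+\alpha\mu,
\end{equation}
put $\beta=\mu\gamma/\alpha$, and compute
\begin{align*}
y&=\frac{(1-\alpha)x^t+\alpha(1-\beta)z^t}{1-\alpha\beta},& w&=\beta y+(1-\beta)z^t,\\
z^+&=\prox_{(\gamma/\alpha)P}\big(w-(\gamma/\alpha)\nabla f(y)\big),& x^+&=(1-\alpha)x^t+\alpha z^+,
\end{align*}
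until $(x^+,y)$ passes the $\gamma$-test, say at $\gamma=\gamma_0\delta^{n_t}$.
\STATE Set $(\gamma_t,\alpha_t,y^t,z^{t+1},x^{t+1})=(\gamma,\alpha,y,z^+,x^+)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the boundary case $\mu\gamma=1$ we have $\alpha=\beta=1$, the formula for $y$ reads $0/0$, and we take $y=x^t$. The computation for one value of $\gamma$ is called a \emph{trial}. Define
\begin{equation}\label{defS}
r_0=\Big(F(x^1)-F^*+\frac{\alpha_0^2}{2\gamma_0}\|x^1-x^*\|^2\Big)^{1/2},\qquad R=\frac{\sqrt{2\gamma_0}\,r_0}{\alpha_0},\qquad\cS=\cB(x^*,R).
\end{equation}
Let $L>0$ be any Lipschitz constant of $\nabla f$ on $\cS$, and put
\[
\ug=\min\{\gamma_0,\delta/L\},\qquad N=\left\lceil\frac{\log(\gamma_0L)}{\log(1/\delta)}\right\rceil_+.
\]
The next two theorems are proved in Subsection~\ref{sec:pf1}.

\begin{thm}\label{thm1}
Algorithm~\ref{alg1} is well defined. For all $t\ge1$ we have $x^t,y^t,z^t\in\cS$, $n_t\le N$ and $\gamma_t\ge\ug$.
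\end{thm}

\begin{thm}\label{thm2}
For all $t\ge0$, the iterates of Algorithm~\ref{alg1} satisfy
\[
F(x^{t+1})-F^*\le r_0^2\min\left\{\Big(1-\sqrt{\mu\ug}\Big)^t,\ 4\Big(2+t\alpha_0\sqrt{\ug/\gamma_0}\Big)^{-2}\right\}.
\]
\end{thm}

\begin{rem}
Theorems 1--3 of \cite{LM23} use a Lipschitz constant on the larger set $\cB(x^*,(1+\gamma_0L)R)$. That constant is one admissible choice of our $L$, and it can be much larger than the best one. For $f=\cosh$ and $P\equiv0$ it is at least $\cosh((1+\gamma_0\cosh R)R)$, while we may take $L=\cosh R$.
\end{rem}

\subsection{The APG method with a termination criterion when $\mu>0$}\label{sec:sc}

\begin{algorithm}[H]
\caption{The APG method with periodic checks \cite{LM23}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, an integer $M\ge1$, and the input of Algorithm~\ref{alg1}.
\STATE Run Algorithm~\ref{alg1}. After each iteration $t$ divisible by $M$, apply Algorithm~\ref{alg3} to $x^{t+1}$ to obtain $(\tilde x,e)$. If $\|e\|\le\eps$, stop and return $\tilde x$.
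\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{A proximal gradient step with backtracking \cite{LM23}}\label{alg3}
\begin{algorithmic}[1]
\REQUIRE A point $x$, and the parameters $\gamma_0$ and $\delta$.
\STATE For $\gamma=\gamma_0,\gamma_0\delta,\dots$, compute the trial $\tilde x=\prox_{\gamma P}(x-\gamma\nabla f(x))$, until $(\tilde x,x)$ passes the $\gamma$-test.
\STATE Return $\tilde x$ and $e=(x-\tilde x)/\gamma+\nabla f(\tilde x)-\nabla f(x)$.
\end{algorithmic}
\end{algorithm}

The following theorem is proved in Subsection~\ref{sec:pf2}.

\begin{thm}\label{thm3}
Let $\mu>0$, and put
\[
A=\sqrt{2/\ug}+\sqrt{2\gamma_0}\,L,\qquad T=M+\left\lceil\frac{2\log(Ar_0/\eps)}{-\log(1-\sqrt{\mu\ug})}\right\rceil_+,
\]
with $T=M$ if $r_0=0$ or $\mu\ug=1$. Algorithm~\ref{alg2} returns an $\eps$-residual solution of \eqref{unc} after at most $T$ iterations and at most $(1+M^{-1})(N+1)T=\cO(\log\eps^{-1})$ trials.
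\end{thm}

\begin{rem}\label{rem:count}
As in \cite{LM23}, the operations counted are evaluations of the proximal operator and of the gradient, but not of function values. Every trial uses one proximal evaluation. A trial of Algorithm~\ref{alg1} uses one gradient, and a whole call of Algorithm~\ref{alg3} uses two. Our bounds allow $N+1$ trials for such a call, so they also bound the number of gradients when $N\ge1$. When $N=0$, one gradient per call has to be added, both here and in the counts of \cite{LM23}. This applies to Theorems~\ref{thm4} and~\ref{thm5} as well.
\end{rem}

\subsection{The APG method with a termination criterion when $\mu=0$}\label{sec:cvx}

The remaining two methods use sequences
\begin{equation}\label{seq}
\rho_k=\rho_0\zeta^k,\qquad\eta_k=\eta_0\sigma^k,\qquad\text{where }\ \zeta>1,\quad0<\sigma<1/\zeta,\quad0<\eta_0\le1.
\end{equation}

\begin{algorithm}[H]
\caption{The APG method for $\mu=0$ \cite{LM23}}\label{alg4}
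\begin{algorithmic}[1]
\REQUIRE $\eps,M,\delta$ as above; \eqref{seq} with $\rho_0>1$; $0<\gamma_0\le\rho_0$; $\alpha_0\in[\sqrt{\gamma_0/\rho_0},1]$; $x^0\in\dom(P)$.
\FOR{$k=0,1,\dots$}
\STATE Let $f_k(x)=f(x)+\|x-x^k\|^2/(2\rho_k)$ and $F_k=f_k+P$.
\STATE Obtain $x^{k+1}$ by applying Algorithm~\ref{alg2} to $F_k$ from $x^k$, with tolerance $\eta_k$, convexity parameter $\rho_k^{-1}$, initial stepsize $\tau_k:=\gamma_0$, and $\alpha_0,\delta,M$.
\STATE Return $x^{k+1}$ if $\|x^{k+1}-x^k\|/\rho_k\le\eps/2$ and $\eta_k\le\eps/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The constants below are written in terms of $\tau_k$ so that Section~\ref{sec:con} can reuse them. With $d_0=\|x^0-x^*\|$ and $\Delta_k=F_k(x^k)-\min F_k$, let
\begin{equation}\label{const1}
\begin{gathered}
D=d_0+\frac{\rho_0\eta_0}{1-\sigma\zeta},\qquad
\bar R=\max\left\{d_0^2+\frac{2\tau_0\Delta_0}{\alpha_0^2},\ D^2+\frac{2\tau_0D^2}{\rho_0\alpha_0^2}\right\}^{1/2},\\
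\cQ=\cB(x^*,D+\bar R),\qquad
K=\left\lceil\max\left\{\frac{\log(2D/(\rho_0\eps))}{\log\zeta},\frac{\log(2\eta_0/\eps)}{\log(1/\sigma)}\right\}\right\rceil_+.
\end{gathered}
\end{equation}
Let $L_{\nabla f}$ be a Lipschitz constant of $\nabla f$ on $\cQ$. Put $\Lambda=\gamma_0(L_{\nabla f}+\rho_0^{-1})$ and
\begin{equation}\label{const2}
\begin{gathered}
\kappa=\max\{1,\Lambda/\delta\},\qquad
C=(1+M^{-1})\left(1+\left\lceil\frac{\log\Lambda}{\log(1/\delta)}\right\rceil_+\right),\\
W=2\sqrt\kappa\left(\log\frac{\alpha_0\bar R(\sqrt\kappa+\Lambda)}{\tau_K\eta_K}\right)_+.
\end{gathered}
\end{equation}
Only $K$ and $W$ depend on $\eps$, and both are $\cO(\log\eps^{-1})$. Since $\zeta<1/\sigma$, we also have
\begin{equation}\label{rhoK}
\rho_{K+1}\le\rho_0\zeta\max\left\{1,\ \frac{2\zeta D}{\rho_0\eps},\ \zeta\Big(\frac{2\eta_0}{\eps}\Big)^{\frac{\log\zeta}{\log(1/\sigma)}}\right\}=\cO(\eps^{-1}).
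\end{equation}
The next theorem is proved in Subsection~\ref{sec:pf3}.

\begin{thm}\label{thm4}
Algorithm~\ref{alg4} returns an $\eps$-residual solution of \eqref{unc} within $K+1$ outer iterations. Its total number of trials is at most
\[
C\left((M+1)(K+1)+W\frac{\sqrt{\rho_{K+1}/\gamma_0}}{\sqrt\zeta-1}\right)=\cO(\eps^{-1/2}\log\eps^{-1}).
\]
\end{thm}

\section{The proximal augmented Lagrangian method for constrained problems}\label{sec:con}

We turn to problem \eqref{conic}. For $u=(x,\lambda)\in\dom(P)\times\cK^*$, let
\[
\cL(x,\lambda)=F(x)+\langle\lambda,g(x)\rangle,\qquad
\cT(u)=\big(\nabla f(x)+\nabla g(x)\lambda+\partial P(x)\big)\times\big(\cN_{\cK^*}(\lambda)-g(x)\big).
\]

\begin{ass}\label{ass}
The maps $\prox_{\gamma P}$ and $\Pi$ are computable. Problem \eqref{conic} and its dual $\sup_{\lambda\in\cK^*}\inf_x\cL(x,\lambda)$ are both solvable, with no duality gap.
\end{ass}

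Fix a primal-dual optimal pair $u^*=(x^*,\lambda^*)$. It satisfies the KKT condition $0\in\cT(u^*)$.

\begin{defi}
A pair $u$ is called an $\eps$-KKT solution of \eqref{conic} if $\cT(u)$ contains some $(a,b)$ with $\|a\|\le\eps$ and $\|b\|\le\eps$.
\end{defi}

\begin{algorithm}[H]
\caption{The first-order proximal AL method of \cite{LM23}}\label{alg5}
\begin{algorithmic}[1]
\REQUIRE $\eps,M,\delta$ as above; \eqref{seq} with $\rho_0>(\mu+\sqrt{\mu^2+4})/2$; $\alpha_0\in[\sqrt{(\mu+1/\rho_0)/\rho_0},1]$; $u^0=(x^0,\lambda^0)\in\dom(P)\times\cK^*$.
\FOR{$k=0,1,\dots$}
\STATE Let $F_k=f_k+P$, where
\[
f_k(x)=f(x)+\frac1{2\rho_k}\left(\dist^2(\lambda^k+\rho_kg(x),-\cK)-\|\lambda^k\|^2+\|x-x^k\|^2\right).
\]
\STATE Obtain $x^{k+1}$ by applying Algorithm~\ref{alg2} to $F_k$ from $x^k$, with tolerance $\eta_k$, convexity parameter $\mu_k:=\mu+\rho_k^{-1}$, initial stepsize $\tau_k:=\rho_k^{-1}$, and $\alpha_0,\delta,M$.
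\STATE Set $\lambda^{k+1}=\Pi(\lambda^k+\rho_kg(x^{k+1}))$ and $u^{k+1}=(x^{k+1},\lambda^{k+1})$.
\STATE Return $u^{k+1}$ if $\|u^{k+1}-u^k\|/\rho_k\le\eps/2$ and $\eta_k\le\eps/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define $D,\bar R,\cQ,K$ by \eqref{const1}, now with $d_0=\|u^0-u^*\|$ and with $F_k,\tau_k$ from Algorithm~\ref{alg5}. Let $L_{\nabla f}$ and $L_{\nabla g}$ be Lipschitz constants of $\nabla f$ and $\nabla g$ on $\cQ$, and let $G_0=\sup_\cQ\|g\|$ and $G_1=\sup_\cQ\|\nabla g\|$. Define $\kappa,C,W$ by \eqref{const2} with
\[
\Lambda=G_1^2+L_{\nabla g}G_0+\rho_0^{-1}\big(L_{\nabla f}+L_{\nabla g}(\|\lambda^*\|+D)\big)+\rho_0^{-2}.
\]
Again $K,W=\cO(\log\eps^{-1})$, and \eqref{rhoK} holds. The last theorem is also proved in Subsection~\ref{sec:pf3}.

\begin{thm}\label{thm5}
Under Assumption~\ref{ass}, the following statements hold.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg5} returns an $\eps$-KKT solution of \eqref{conic} within $K+1$ outer iterations.
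\item[(ii)] For any $\mu\ge0$, its total number of trials is at most
\[
C\left((M+1)(K+1)+W\frac{\rho_{K+1}}{\zeta-1}\right)=\cO(\eps^{-1}\log\eps^{-1}).
\]
\item[(iii)] If $\mu>0$, this number is also at most
\[
C\left((M+1)(K+1)+W\frac{\sqrt{\rho_{K+1}/\mu}}{\sqrt\zeta-1}\right)=\cO(\eps^{-1/2}\log\eps^{-1}).
\]
\end{itemize}
\end{thm}

A gradient of $f_k$ costs one evaluation each of $\nabla f$, $\nabla g$ and $\Pi$, and the multiplier updates add at most $K+1$ projections. Remark~\ref{rem:count} therefore turns these bounds into operation counts.

\begin{rem}
The explicit bounds in \cite[Theorems 4 and 5]{LM23} follow from ours. Taking $\lambda=\lambda^*$ in \eqref{max} below gives
\[
\Delta_0\le F_0(x^0)-F(x^*)+\|\lambda^0-\lambda^*\|^2/(2\rho_0),
\]
where the last term is absent for Algorithm~\ref{alg4}. Comparing the two entries of the maximum in \eqref{const1} with those defining the radius $\tilde r_0$ of \cite{LM23} then shows $\bar R\le\tilde r_0$. Hence $\cQ$ lies in the smaller of the two sets used there. In terms of the constant $\widehat L$ of \cite{LM23}, we may thus take $\Lambda\le\gamma_0\widehat L$ in Theorem~\ref{thm4} and $\Lambda\le\widehat L$ in Theorem~\ref{thm5}. (As in the proofs of \cite{LM23}, the Lipschitz constant of $g$ is understood to bound $\|\nabla g\|$. This is automatic if $\dom(P)$ has nonempty interior.) It remains to insert \eqref{rhoK} and to expand the logarithm in $W$, using $\tau_K\eta_K=\tau_0\eta_0\sigma^K$ and $\tau_K\eta_K=\tau_0\eta_0(\sigma/\zeta)^K$, respectively.
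\end{rem}

\section{Proof of the main results}\label{sec:proof}

\subsection{Proof of the results in Subsection~\ref{sec:apg}}\label{sec:pf1}

We begin with a lemma about a single trial. It serves both Algorithm~\ref{alg1} and Algorithm~\ref{alg3}.

\begin{lemma}\label{lem:trial}
Let $x,w\in\cS$, $\alpha\in(0,1]$, $\gamma>0$ and $c=\alpha^2/\gamma$. Put
\[
y=(1-\alpha)x+\alpha w,\qquad z^+=\prox_{(\gamma/\alpha)P}\big(w-(\gamma/\alpha)\nabla f(y)\big),\qquad x^+=(1-\alpha)x+\alpha z^+,
\]
and suppose that
\[
V:=(1-\alpha)(F(x)-F^*)+\frac c2\|w-x^*\|^2-\frac{\alpha\mu}2\|y-x^*\|^2\le\frac c2R^2.
\]
\begin{itemize}
\item[(i)] If $(x^+,y)$ passes the $\gamma$-test, then $F(x^+)-F^*+\frac c2\|z^+-x^*\|^2\le V$ and $x^+,z^+\in\cS$.
\item[(ii)] If $\gamma L\le1$, then $(x^+,y)$ passes the $\gamma$-test.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\ell(z)=f(y)+\langle\nabla f(y),z-y\rangle+P(z)$, a convex minorant of $F$, and consider the model
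\[
\phi(z)=(1-\alpha)F(x)+\alpha\ell(z)+\frac c2\|z-w\|^2-F^*.
\]
It is $c$-strongly convex, its minimizer is $z^+$, and $\phi(x^*)\le V$ by \eqref{mu}. With $d=\|z^+-x^*\|$, this gives
\begin{equation}\label{upper}
\phi(z^+)+\frac c2d^2\le\phi(x^*)\le V\le\frac c2R^2.
\end{equation}
For $z\in\dom(P)$ write $x_z=(1-\alpha)x+\alpha z$, so that $x_z-y=\alpha(z-w)$. Whenever $(x_z,y)$ passes the $\gamma$-test, we have
\begin{equation}\label{lower}
0\le F(x_z)-F^*\le\ell(x_z)+\frac c2\|z-w\|^2-F^*\le\phi(z).
\end{equation}

(i) Combining \eqref{upper} with \eqref{lower} at $z=z^+$ gives the stated inequality and $d\le R$. Thus $z^+\in\cS$, and $x^+\in\cS$ by convexity.

(ii) Since $\gamma L\le1$ and $x,y\in\cS$, the pair $(x_z,y)$ passes the $\gamma$-test for every $z\in\cS$. So it suffices to show that $d\le R$. If $R=0$, then $w=y=x^*$, and $z^+=x^*$ because $-\nabla f(x^*)\in\partial P(x^*)$. Suppose that $d>R>0$, and let $s=R/d$. The point $z=(1-s)x^*+sz^+$ lies in $\cS$. By \eqref{lower}, the convexity of $\phi$, and \eqref{upper},
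\[
0\le\phi(z)\le(1-s)\phi(x^*)+s\phi(z^+)\le\phi(x^*)-\frac c2sd^2\le\frac c2R(R-d)<0,
\]
a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
Let $c_t=\alpha_t^2/\gamma_t$ and $E_t=F(x^t)-F^*+\frac12c_{t-1}\|z^t-x^*\|^2$. We show by induction that
\begin{equation}\label{inv}
x^t,z^t\in\cS,\qquad c_{t-1}\ge\mu,\qquad E_t\le\tfrac12c_{t-1}R^2.
\end{equation}
For $t=1$ this follows from $\mu\gamma_0\le\alpha_0^2$ and $E_1=r_0^2=c_0R^2/2$.

Assume \eqref{inv}, and consider any trial at iteration $t$. Equation \eqref{alpha} has a root in $(0,1]$, because its left side is smaller than its right side at $\alpha=0$ and is not smaller at $\alpha=1$. With $c=\alpha^2/\gamma$ we have
\[
c=(1-\alpha)c_{t-1}+\alpha\mu\ge\mu,\qquad c\beta=\alpha\mu,\qquad c(1-\beta)=(1-\alpha)c_{t-1}.
\]
Hence $\beta\in[0,1]$, so $y$ and $w$ are convex combinations of $x^t$ and $z^t$ and lie in $\cS$. The definition of $y$ rearranges to $y=(1-\alpha)x^t+\alpha w$. By convexity of the squared norm,
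\[
c\|w-x^*\|^2\le\alpha\mu\|y-x^*\|^2+(1-\alpha)c_{t-1}\|z^t-x^*\|^2.
\]
Thus Lemma~\ref{lem:trial} applies with $x=x^t$ and $V\le(1-\alpha)E_t\le cR^2/2$.

By part (ii), no $\gamma\le1/L$ is rejected, so $n_t\le N$ and $\gamma_t\ge\ug$. By part (i), the accepted trial has $x^{t+1},z^{t+1}\in\cS$ and
\begin{equation}\label{contract}
E_{t+1}\le(1-\alpha_t)E_t\le\tfrac12c_tR^2.
\end{equation}
This completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
Let $\pi_t=\prod_{i=1}^t(1-\alpha_i)$, with $\pi_0=1$. By \eqref{contract}, $F(x^{t+1})-F^*\le\pi_tr_0^2$. Since $c_i\ge\mu$ and $c_i\ge(1-\alpha_i)c_{i-1}$, we have
\[
\alpha_i^2=\gamma_ic_i\ge\ug\max\{\mu,c_0\pi_i\}.
\]
The first entry gives $\pi_t\le(1-\sqrt{\mu\ug})^t$. For the other bound we may assume $\pi_t>0$. The second entry gives, for $1\le i\le t$,
\[
\frac1{\sqrt{\pi_i}}-\frac1{\sqrt{\pi_{i-1}}}=\frac{1-\sqrt{1-\alpha_i}}{\sqrt{\pi_i}}\ge\frac{\alpha_i}{2\sqrt{\pi_i}}\ge\frac12\sqrt{c_0\ug}.
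\]
Summing over $i$ yields $\pi_t\le4(2+t\sqrt{c_0\ug})^{-2}$, where $c_0=\alpha_0^2/\gamma_0$.
\end{proof}

\subsection{Proof of the result in Subsection~\ref{sec:sc}}\label{sec:pf2}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
A trial of Algorithm~\ref{alg3} at $x\in\cS$ is the case $\alpha=1$, $w=x$ of Lemma~\ref{lem:trial}, with $V\le\frac c2\|x-x^*\|^2\le\frac c2R^2$. So the search ends within $N+1$ trials, with $\ug\le\gamma\le\gamma_0$ and $\tilde x\in\cS$. The model $\phi$ of the accepted trial has minimizer $\tilde x$, and $\phi(\tilde x)\ge0$ by \eqref{lower}. Hence
\[
\|\tilde x-x\|^2/(2\gamma)\le\phi(x)-\phi(\tilde x)\le\phi(x)=F(x)-F^*.
\]
The optimality condition for $\tilde x$ says that $e\in\partial F(\tilde x)$, so any point returned by Algorithm~\ref{alg2} is an $\eps$-residual solution. For $x=x^{t+1}$, Theorem~\ref{thm2} gives
\[
\|e\|\le(\gamma^{-1}+L)\|\tilde x-x\|\le A\sqrt{F(x^{t+1})-F^*}\le Ar_0\Big(1-\sqrt{\mu\ug}\Big)^{t/2}.
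\]
The right side is at most $\eps$ for $t>T-M$, and $(T-M,T]$ contains a multiple of $M$. There are therefore at most $T$ iterations and $T/M$ calls of Algorithm~\ref{alg3}, each with at most $N+1$ trials.
\end{proof}

\subsection{Proof of the results in Subsection~\ref{sec:cvx} and Section~\ref{sec:con}}\label{sec:pf3}

We treat Algorithms~\ref{alg4} and~\ref{alg5} together. For Algorithm~\ref{alg4}, take $m=0$ and $\mu=0$, so that $u=x$, $\cL=F$ and $\cT=\partial F$.

Let $\hat\lambda_k(x)=\Pi(\lambda^k+\rho_kg(x))$. By \eqref{moreau},
\begin{align}
F_k(x)&=\max_{\lambda\in\cK^*}\left\{\cL(x,\lambda)-\frac{\|\lambda-\lambda^k\|^2}{2\rho_k}\right\}+\frac{\|x-x^k\|^2}{2\rho_k},\label{max}\\
\nabla f_k(x)&=\nabla f(x)+\nabla g(x)\hat\lambda_k(x)+(x-x^k)/\rho_k,\label{grad}
\end{align}
and the maximum is attained at $\hat\lambda_k(x)$. Thus $f_k$ has convexity parameter $\mu_k=\mu+\rho_k^{-1}$ and a locally Lipschitz gradient, and $F_k$ has a unique minimizer $x_*^k$. Moreover $\mu_k\tau_k\le\mu_0\tau_0\le\alpha_0^2$. So Theorem~\ref{thm3} applies to every subproblem, and it yields $x^{k+1}$ and $e^k\in\partial F_k(x^{k+1})$ with $\|e^k\|\le\eta_k$.

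Let $u=(x,\lambda)$ and $u'=(x',\lambda')$ lie in $\dom(P)\times\cK^*$, and let $v=(a,b)\in\cT(u)$. Convexity in $x$ gives $\cL(x,\lambda)-\cL(x',\lambda)\le\langle a,x-x'\rangle$. The inclusion $b+g(x)\in\cN_{\cK^*}(\lambda)$ gives $\cL(x,\lambda')-\cL(x,\lambda)\le\langle b,\lambda-\lambda'\rangle$. Their sum is the saddle inequality
\begin{equation}\label{saddle}
\cL(x,\lambda')-\cL(x',\lambda)\le\langle v,u-u'\rangle.
\end{equation}

\begin{lemma}\label{lem:step}
Let $e\in\partial F_k(x)$, $u=(x,\hat\lambda_k(x))$ and $v=(e,0)-(u-u^k)/\rho_k$. Then $v\in\cT(u)$ and
\[
\max\{\|u-u^*\|,\ \|u-u^k\|,\ \rho_k\|v\|\}\le\|u^k-u^*\|+\rho_k\|e\|.
\]
\end{lemma}

\begin{proof}
The inclusion follows from \eqref{grad} and from $\lambda^k+\rho_kg(x)-\hat\lambda_k(x)\in\cN_{\cK^*}(\hat\lambda_k(x))$. Apply \eqref{saddle} to $v\in\cT(u)$ with $u'=u^*$, and to $0\in\cT(u^*)$ with $u'=u$. Adding the two gives $\langle v,u-u^*\rangle\ge0$.

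Put $p=u-u^*$, $q=u^k-u^*$ and $h=\rho_k(e,0)$. Then $\rho_kv=q+h-p$, and the last inequality is equivalent to
\[
\|p-(q+h)/2\|\le\|q+h\|/2.
\]
So all four points $p$, $0$, $q$ and $q+h$ lie within $(\|q\|+\|h\|)/2$ of $(q+h)/2$. The three quantities to be bounded are the distances from $p$ to the other three points.
\end{proof}

Apply Lemma~\ref{lem:step} with $(x,e)=(x^{k+1},e^k)$, and call the resulting vector $v^{k+1}\in\cT(u^{k+1})$. By induction on $k$,
\begin{equation}\label{bounded}
\max\{\|u^{k+1}-u^*\|,\ \|u^{k+1}-u^k\|,\ \rho_k\|v^{k+1}\|\}\le d_0+\sum_{i=0}^k\rho_i\eta_i\le D.
\end{equation}
Applying it with $(x,e)=(x_*^k,0)$ instead gives
\begin{equation}\label{center}
\max\{\|x_*^k-x^*\|,\ \|x_*^k-x^k\|\}\le\|u^k-u^*\|\le D.
\end{equation}
For the $k$th subproblem, the ball in \eqref{defS} is $\cB(x_*^k,R_k)$, where $R_k^2=\|x^k-x_*^k\|^2+2\tau_k\Delta_k/\alpha_0^2$.

\begin{lemma}\label{lem:uniform}
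At every outer iteration $k$ we have $R_k\le\bar R$, and $\nabla f_k$ is $(\Lambda/\tau_k)$-Lipschitz on $\cB(x_*^k,R_k)$.
\end{lemma}

\begin{proof}
For $k=0$, \eqref{center} gives $\|x^0-x_*^0\|\le d_0$, so $R_0\le\bar R$. Let $k\ge1$ and $u'=(x_*^k,\hat\lambda_k(x^k))$. Evaluate $F_k(x^k)$ by \eqref{max}, and bound $F_k(x_*^k)$ from below by taking $\lambda=\lambda^k$ there. Together with \eqref{saddle}, this gives
\[
\Delta_k\le\cL(x^k,\hat\lambda_k(x^k))-\cL(x_*^k,\lambda^k)-\frac{\|u^k-u'\|^2}{2\rho_k}
\le\langle v^k,u^k-u'\rangle-\frac{\|u^k-u'\|^2}{2\rho_k}.
\]
For Algorithm~\ref{alg5}, we bound the right side by $\rho_k\|v^k\|^2/2$. For Algorithm~\ref{alg4}, where $u'=x_*^k$, we bound it by $D\|v^k\|$ using \eqref{center}. Since $\|v^k\|\le D/\rho_0$ by \eqref{bounded}, both cases give $\tau_k\Delta_k\le\tau_0D^2/\rho_0$. With \eqref{center}, it follows that $R_k\le\bar R$ and $\cB(x_*^k,R_k)\subseteq\cQ$ for all $k\ge0$.

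For Algorithm~\ref{alg4}, $\nabla f_k$ has the Lipschitz constant $L_{\nabla f}+\rho_k^{-1}\le\Lambda/\gamma_0$ on $\cQ$. For Algorithm~\ref{alg5}, the map $\hat\lambda_k$ is $\rho_kG_1$-Lipschitz on $\cQ$, and its norm there is at most $\|\lambda^*\|+D+\rho_kG_0$. By \eqref{grad}, $\nabla f_k$ then has on $\cQ$ the Lipschitz constant
\[
L_{\nabla f}+L_{\nabla g}(\|\lambda^*\|+D+\rho_kG_0)+\rho_kG_1^2+\rho_k^{-1}\le\Lambda\rho_k.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm4} and~\ref{thm5}}]
The definition of $K$ gives $D/\rho_K\le\eps/2$ and $\eta_K\le\eps/2$. By \eqref{bounded}, the algorithm therefore stops at some $k\le K$. At that iteration $v^{k+1}\in\cT(u^{k+1})$ and
\[
\|v^{k+1}\|\le\eta_k+\|u^{k+1}-u^k\|/\rho_k\le\eps,
\]
so the output is an $\eps$-residual or an $\eps$-KKT solution, respectively.

By Lemma~\ref{lem:uniform}, we may apply Theorem~\ref{thm3} to the $k$th subproblem with $L=\Lambda/\tau_k$. The quantities in that theorem become
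\[
\ug=\tau_k/\kappa,\qquad(1+M^{-1})(N+1)=C,\qquad Ar_0=\alpha_0R_k(\sqrt\kappa+\Lambda)/\tau_k.
\]
Now use $R_k\le\bar R$, $\tau_k\eta_k\ge\tau_K\eta_K$ and $-\log(1-s)\ge s$. It follows that the $k$th subproblem takes at most
\[
C\big(M+1+W(\mu_k\tau_k)^{-1/2}\big)
\]
trials. For Algorithm~\ref{alg4}, $(\mu_k\tau_k)^{-1/2}=\sqrt{\rho_k/\gamma_0}$. For Algorithm~\ref{alg5}, this factor is at most $\rho_k$, and at most $\sqrt{\rho_k/\mu}$ when $\mu>0$. Summing the geometric series over $0\le k\le K$ gives the three stated bounds.
\end{proof}

\section{Concluding remarks}\label{sec:end}

In the proof of Theorems~\ref{thm1} and~\ref{thm2}, the constant $L$ enters only through inequality \eqref{test} for pairs of points in $\cS$. These two theorems therefore need no Lipschitz condition outside $\cS$, even though rejected trial points may lie far from it.

We have kept the algorithms of \cite{LM23} unchanged, and our bounds retain their logarithmic factors. It would be of interest to know whether Lemma~\ref{lem:trial} can be combined with the techniques of \cite{SGW26} to remove the factor in Theorem~\ref{thm5}(ii) for nonlinear constraints and unbounded domains.

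\end{document}
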